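\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Coded}{\mathsf{CODE}}
\newcommand{\Uncoded}{\mathsf{ROUTE}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\med}{med}

\title{On the Completion Time of Multiple Multicasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ packets starts at one vertex of an undirected $n$-vertex network with unit capacities and must reach its own set of receivers. When all packets go from one source to everyone, Emdin, Guerraoui, and Paramonov showed that a cut parameter $\tau$ of the time-expanded network determines the centralized routing time up to a factor $O(\log n)$. We show that for arbitrary receiver sets the worst-case factor is $(\log n)^{2-o(1)}$.

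First, every instance has a routing scheme with $O(\tau(\log n/\log\log n)^2+\log^2 n)$ rounds. Deterministic zero-error coding needs $\tau$ rounds, so it gains at most a factor $O(\log^2 n)$, whatever the number and sizes of the sessions. Second, for infinitely many $n$ there is an instance, with a single source, on which routing needs $\tau(\log n)^{2-o(1)}$ rounds. For throughput, the corresponding factor is only $\Theta(\log n)$. Our lower bound compares routing with cuts; the exact order of the coding gap remains open.
\end{abstract}

\section{Introduction}

Cuts are the usual certificate that a network is slow, and they apply whether nodes forward packets or encode them. For throughput, we know how good this certificate is. It is exact for one sender and one receiver. For arbitrary multicast sessions in an undirected network it is accurate up to a factor $\Theta(\log n)$~\cite{LR99,Rac08,BH25}.

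For completion time, a cut must also account for delay. Emdin, Guerraoui, and Paramonov~\cite{EGP26a} use cuts in the time-expanded network, called \emph{temporal cuts}. If $\tau$ is the first deadline that no temporal cut rules out, they show that broadcast takes exactly $\tau$ rounds with coding and $O(\tau\log n)$ rounds with routing.

\paragraph*{One session versus many.}
In broadcast, every vertex wants every packet, so any informed vertex can serve any other. A network usually carries several sessions with different receivers. Running them one after another can waste a factor equal to their number, and routing them independently can send them all through one edge.

\paragraph*{Two logarithms.}
Known arguments lose logarithms for two different reasons. With many receivers, the informed set is doubled $\log n$ times. With many sessions, turning distances between terminals into a cut costs a logarithm~\cite{HWZ20}. General instances have both features. For throughput, the total loss is still a single logarithm. We ask whether this survives a deadline:
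\begin{center}
\fbox{\emph{How well do temporal cuts predict routing time under arbitrary demands?}}
\end{center}
We show that the two losses multiply.

\section{Model and problem}

An instance of the \emph{multiple multicast problem} consists of a connected simple undirected graph $G=(V,E)$ with $n$ vertices, and $k\ge1$ packets of $B\ge1$ bits each. Packet $p$ has one source $s_p$ and a nonempty set of receivers $\mathcal R_p\subseteq V\setminus\{s_p\}$. We put $S_p=\mathcal R_p\cup\{s_p\}$. Packets with the same source and receivers form a \emph{session}.

\paragraph*{Schemes.}
We use the centralized model of~\cite{EGP26a}. A scheme is designed with knowledge of the instance. In every round it sends at most $B$ bits in each direction of each edge.
\begin{itemize}
\item In a \emph{coding scheme}, a message is any deterministic function of the sender's own packets and of the messages it received in earlier rounds.
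\item In a \emph{routing scheme}, a message is a packet that the sender already holds, chosen by a fixed schedule.
\end{itemize}
Every vertex of $\mathcal R_p$ must recover $p$, for all packet contents. The least numbers of rounds needed are $\Coded$ and $\Uncoded$, and the \emph{coding gap} is $\Uncoded/\Coded$.

\paragraph*{Temporal cuts.}
A \emph{temporal cut} for the deadline $T$ is a map $a:V\to\{0,\dots,T+1\}$. Its source side in the time-expanded network is $\{(v,t):t\ge a(v)\}$. With $[x]_+=\max\{x,0\}$, its \emph{capacity} is
\[
\sum_{\{u,v\}\in E}\bigl[\,|a(u)-a(v)|-1\bigr]_+ .
\]
It \emph{separates} $p$ if $a(s_p)=0$ and $a(v)=T+1$ for some $v\in\mathcal R_p$. Let $\tau$ be the least $T$ for which every temporal cut has capacity at least the number of packets it separates. Then $\tau\ge1$. For broadcast this is the parameter of~\cite{EGP26a}.

\section{Our results}

The cut bound extends from broadcast without difficulty.

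\begin{theorem}[Lower Bound]\label{thm:lower}
Every instance satisfies $\tau\le\Coded\le\Uncoded$.
\end{theorem}

The next two theorems form an approximate max-flow min-cut theorem for completion time, with the optimal exponent.

\begin{theorem}[Routing Upper Bound]\label{thm:upper}
Every instance with $n\ge3$ satisfies
\[
\Uncoded=O\!\left(\tau\Bigl(\frac{\log n}{\log\log n}\Bigr)^2+\log^2n\right).
\]
\end{theorem}

\begin{theorem}[Routing Lower Bound]\label{thm:tight}
For infinitely many $n$ there is an $n$-vertex instance in which all packets have the same source and
\[
\Uncoded\ \ge\ \tau\cdot\frac{\log^2 n}{2^{O(\sqrt{\log\log n}\,\log\log\log n)}}
\ =\ \tau(\log n)^{2-o(1)} .
\]
\end{theorem}

Theorem~\ref{thm:tight} is our main result. It shows that the $O(\tau\log n)$ bound for broadcast fails, by almost a full logarithm, once different packets of the source may have different receivers. Theorems~\ref{thm:lower} and~\ref{thm:upper} immediately give the following.

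\begin{theorem}[Multiple Multicast Coding Gap]\label{thm:gap}
The coding gap of every instance is $O(\log^2 n)$.
\end{theorem}

\paragraph*{What remains open.}
We do not determine the coding gap, and we do not know $\Coded$ on the instances of Theorem~\ref{thm:tight}. That theorem does show that a bound $O(\log^{2-\varepsilon}n)$ on the coding gap would require a lower bound on coding that is stronger than $\tau$.

\section{Related work}

\subsection{Cuts versus routing}

Table~\ref{tab} lists bounds on the ratio between the best routing solution and the cut bound. Each upper bound is also a bound on the coding gap.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Routing versus cuts & References\\
\midrule
\multicolumn{3}{c}{\textit{Throughput}}\\
\midrule
Multiple unicast, multiple multicast & $\Theta(\log n)$ & \cite{LR99,Rac08}\\
\midrule
\multicolumn{3}{c}{\textit{Completion time}}\\
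\midrule
Unicast & $1$ & \cite{FF58}\\
Broadcast & $O(\log n)$ & \cite{EGP26a}\\
Multiple unicast, $k$ packets & $O(\log^2k)$ & \cite{HWZ20}\\
Multiple multicast & $O(\log^2 n)$, at least $(\log n)^{2-o(1)}$ & this paper\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios in undirected networks.}\label{tab}
\end{table}

Besides~\cite{EGP26a}, the closest work is by Haeupler, Wajc, and Zuzic~\cite{HWZ20}. They treat packets with one receiver, using padded decompositions to build moving cuts, which are equivalent to temporal cuts~\cite{EGP26a}. For a single terminal set, shallow trees are packed in~\cite{CLLR17,CPT20}. We know of no earlier bound stated for general multiple multicast, although a polylogarithmic one is to be expected from these works.

For throughput, coding is now known to beat routing for multiple multicast~\cite{BH25} and for multiple unicast~\cite{ZLL26}. The worst gap for $k$ pairs is $\Theta(\log k)$~\cite{Tight27}.

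\subsection{Universal optimality in CONGEST}

Cuts with deadlines are the benchmark for distributed algorithms that are nearly optimal on every graph. They play this role for known topologies in~\cite{HWZ21}, and for the $O(\tau\log^3n)$-round broadcast algorithm of~\cite{EGP26b}. By Theorem~\ref{thm:tight}, a forwarding algorithm for general multicast demands must lose $(\log n)^{2-o(1)}$ against this benchmark, even if it knows the topology.

\section{Techniques overview}

\paragraph*{Routing upper bound.}
By duality it suffices, given edge prices, to connect every $S_p$ by a shallow tree at small total price. We merge terminals scale by scale, in the spirit of~\cite{MRS98}. At each scale a vertex gets a distribution over meeting points that decays exponentially with distance, as in~\cite{MPX13}. Terminals whose distributions barely overlap give temporal cuts, so there are few of them. The prices telescope over the scales as in~\cite{FRT04}. There are about $\log n$ scales, and each adds about $\tau\log n$ to the depth.

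\paragraph*{Making every scale slow.}
Our hard network is a forest of short, narrow edges. Its layers are quotients of a torus of side $N=(\log n)^{1-o(1)}$, whose edges are long and wide. On its way down, a packet passes $L=N^{1-o(1)}$ \emph{blocks}. At the top of a block its receivers lie below many siblings, which are far apart in the torus. The packet can afford to enter only a few of them, so it has to cross the torus.

The difficulty is to stop the packet from postponing all crossings and making them at once at the bottom. A separate torus for each block would make the graph too large. We therefore use one torus, and quotient it by a code that holds $L$ secrets, built from iterated packed secret sharing~\cite{Sha79,FY92}. Each block checks one secret in the manner of the sum-check protocol~\cite{LFKN92}. The packet's choice of an edge is the prover's message, and the choice of a receiver is the verifier's challenge. A packet that does not cross the torus is usually caught within the same block.

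\paragraph*{Hiding this from cuts.}
A temporal cut accounts for only one receiver of each packet. For any such choice we build a flow that takes very few long edges. Where the forest is overloaded, the flow spreads out in the torus. A few steps suffice, because the secret is independent of any $N/2$ coordinates. This use of Fourier analysis on a quotient by a code follows Khot and Naor~\cite{KN06}; see~\cite{BKLO08} for related isoperimetry on the torus. Spreading also reduces the load in all later blocks, so each path needs it only $(\log\log n)^{O(1)}$ times.

\section{Main Proofs}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We repeat the counting argument of~\cite{EGP26a}. Take a coding scheme with $T$ rounds and a temporal cut $a$ for $T$. Call the message from $u$ to $v$ in round $t+1$ \emph{crossing} if $a(u)\le t\le a(v)-2$. The number of crossing messages is the capacity of $a$.

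Fix the contents of all packets that are not separated. A vertex with $a(v)>0$ then starts with fixed data. By induction on $t$, the crossing messages determine the state of $v$ after $t$ rounds whenever $t<a(v)$. Hence they determine every separated packet. Messages and packets both have $B$ bits, so the capacity is at least the number of separated packets. Thus $\tau\le T$.
\end{proof}

\subsection{Routing Upper Bound}

Put $T=\tau$. We first average the cut condition over the level sets of a function.

\begin{lemma}\label{lem:ratio}
Let $\eta>0$ and $A=e^{4\eta T}$. Suppose that $\nu:V\to\mathbb R_{>0}$ and $x:E\to\mathbb R_{\ge0}$ satisfy $|\ln\nu(u)-\ln\nu(v)|\le\eta(1+x_e)$ for every edge $e=\{u,v\}$. Then
\[
\sum_p\Bigl[\max_{S_p}\nu-A\min_{S_p}\nu\Bigr]_+
\le 2A\eta T\sum_{e=\{u,v\}}x_e\bigl(\nu(u)+\nu(v)\bigr).
\]
\end{lemma}

\begin{proof}
Let $f=(\ln\nu)/\eta$ and $D=e^{\eta(T+1)}$. For real $\theta$, let $a_\theta$ and $a'_\theta$ be $\lfloor f-\theta\rfloor$ and $\lfloor\theta-f\rfloor$, truncated to $\{0,\dots,T+1\}$. Suppose that
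\[
\min_{S_p}f+T+1\le\theta\le\max_{S_p}f-T-1 .
\]
Then $a_\theta$ separates $p$ if $f(s_p)\le\theta$, and $a'_\theta$ separates $p$ otherwise. So the number of such packets is at most the sum of the two capacities. Integrate this inequality against $\eta e^{\eta\theta}d\theta$. The left side becomes $\sum_p[D^{-1}\max_{S_p}\nu-D\min_{S_p}\nu]_+$.

Consider an edge $e=\{u,v\}$ with $f(u)\le f(v)$. Its contribution to the capacity of $a_\theta$ is the number of $i\in\{1,\dots,T\}$ for which both $\theta+i$ and $\theta+i+1$ lie in $(f(u),f(v)]$. The unweighted integral of this number is $T[f(v)-f(u)-1]_+\le Tx_e$. The same holds for $a'_\theta$. Both contributions vanish when $\theta>f(v)+T+1$. So $e$ adds at most $2\eta TDx_e\nu(v)$ to the right side. Multiply by $D$ and use $D^2\le A$.
\end{proof}

\begin{lemma}[Cheap shallow trees]\label{lem:trees}
Let $n$ be large and $K=(\log n)^{1/20}\ge3$. Let $w$ be edge prices with total $1$ and $w_e\ge n^{-2}$. There are trees, one for each $p$, rooted at $s_p$ and containing $S_p$, with depth $O(T\log_K^2n)$ and total price $O(K^{17}T\log n)$.
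\end{lemma}

\begin{proof}
For an integer $j$ let $\lambda_j=K^jT/n^2$, and let $\dist_j$ be the distance for the edge lengths $1+\lambda_jw_e$. Define
\[
Z_j(v)=\sum_{c\in V}K^{-\dist_j(v,c)/T},\qquad
\mu_{j,v}(c)=\frac{K^{-\dist_j(v,c)/T}}{Z_j(v)},\qquad
g_j(v)=1+\log_K\frac{Z_{j-1}(v)}{Z_j(v)} .
\]
We have $1\le Z_j\le Z_{j-1}\le n$, so $1\le g_j\le1+\log_Kn$. Put $H=T(18+\log_Kn)$. Let $\Gamma_j(v)$ be the set of vertices reachable from $v$ by a path with at most $H$ edges and price at most $36Tg_j(v)/\lambda_j$.

\emph{The set $\Gamma_j(v)$ carries almost all of $\mu_{j,v}$.}
Fix a $\dist_j$-shortest path $P_c$ from $v$ to each $c$. The vertices with $\dist_j(v,c)>H$ have mass at most $nK^{-H/T}=K^{-18}$. Also $\dist_{j-1}(v,c)\le\dist_j(v,c)-\lambda_jw(P_c)/2$, and therefore
\[
\sum_c\mu_{j,v}(c)K^{\lambda_jw(P_c)/(2T)}\le K^{g_j(v)-1}.
\]
By Markov's inequality, the vertices with $w(P_c)>36Tg_j(v)/\lambda_j$ have mass at most $K^{-18}$. Hence
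\begin{equation}\label{eq:mass}
\mu_{j,v}(V\setminus\Gamma_j(v))\le2K^{-18}\le\tfrac14K^{-16}.
\end{equation}

\emph{Few of these sets can be disjoint.}
Fix $j$ and put $\nu_c(v)=g_{j-1}(v)\mu_{j,v}(c)$. Across an edge of length $\ell=1+\lambda_jw_e$, the value $\ln\mu_{j,v}(c)$ changes by at most $2\ell\ln K/T$. The value $g_{j-1}(v)$ changes by at most $2\ell/T$, and so does its logarithm, since $g_{j-1}\ge1$. Apply Lemma~\ref{lem:ratio} to each $\nu_c$, with $\eta=4\ln K/T$ and $x_e=\lambda_jw_e$. For
$X_{p,j}=\sum_c[\max_{S_p}\nu_c-K^{16}\min_{S_p}\nu_c]_+$
this gives
\begin{equation}\label{eq:sumX}
\sum_pX_{p,j}\le8K^{16}\ln K\cdot\lambda_j\sum_{e=\{u,v\}}w_e\bigl(g_{j-1}(u)+g_{j-1}(v)\bigr).
\end{equation}
Let $S\subseteq S_p$ have at least two vertices and pairwise disjoint sets $\Gamma_j(v)$. Let $v_0$ minimize $g_{j-1}$ on $S$. By~\eqref{eq:mass},
\begin{equation}\label{eq:pack}
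\begin{aligned}
X_{p,j}&\ge\sum_{v\in S\setminus\{v_0\}}\ \sum_{c\in\Gamma_j(v)}\bigl(\nu_c(v)-K^{16}\nu_c(v_0)\bigr)\\
&\ge\frac34\sum_{v\in S\setminus\{v_0\}}g_{j-1}(v)-\frac14g_{j-1}(v_0)
\ \ge\ \frac14\sum_{v\in S}g_{j-1}(v).
\end{aligned}
\end{equation}

\emph{Building the trees.}
Let $J=\lceil5\log_Kn\rceil$ and $S_{p,J}=S_p$. Since $\lambda_J\ge Tn^3$, we have $\Gamma_J(v)=\{v\}$. For $j=J,\dots,1$, scan $S_{p,j}$ in increasing order of $g_{j-1}$. Keep $v$ in $S_{p,j-1}$ if $\Gamma_{j-1}(v)$ is disjoint from the sets of the vertices already kept. Otherwise join $v$ to a kept vertex by a walk with at most $2H$ edges and price at most $72Tg_{j-1}(v)/\lambda_{j-1}$.

Every $S_{p,0}$ is a single vertex. If $T\ge n$, this is because $\Gamma_0(v)=V$. If $T<n$, then $\lambda_0<1/n$, so the right side of~\eqref{eq:sumX} is below $1/2$ for $j=0$, and~\eqref{eq:pack} excludes two vertices. The walks for $p$ therefore contain a tree of depth at most $4HJ$ that is rooted at $s_p$ and contains $S_p$.

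Step $j$ adds walks for $p$ only if $|S_{p,j}|\ge2$. By~\eqref{eq:pack}, their price is at most $288TX_{p,j}/\lambda_{j-1}$. Now sum over $p$ and $j$, using~\eqref{eq:sumX} and the telescoping bound $\sum_{j=1}^Jg_{j-1}(v)\le J+\log_Kn$. The total is $O(K^{17}T\log n)$.
\end{proof}

\begin{theorem}[Haeupler, Hershkowitz, and Wajc~\cite{HHW21}]\label{thm:hhw}
Suppose each packet is given a tree of depth at most $D$, rooted at its source, in an $n$-vertex graph. If each edge lies in at most $C$ trees, then all packets can be forwarded along their trees in $O(C+D+\log^2n)$ rounds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The cut that is $T+1$ at $v$ and $0$ elsewhere shows that $v$ is a receiver of at most $nT$ packets. So $k\le n^2T$, and for bounded $n$ we can flood the packets one at a time.

Let $n$ be large. Averaging any prices of total $1$ with uniform prices extends Lemma~\ref{lem:trees} to all nonnegative prices, at the cost of a factor $2$. By the minimax theorem, there is a distribution over families of trees of the stated depth in which every edge has expected load at most $C=\Theta(K^{17}T\log n)$. Draw the tree of each packet independently from its marginal. By the Chernoff bound, all loads are $O(C)$ with positive probability. Both $C$ and the depth are $O(T(\log n/\log\log n)^2)$, so Theorem~\ref{thm:hhw} finishes the proof.
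\end{proof}

\subsection{The Hard Instance}

Let $m$ be a large integer, and set
\[
\begin{gathered}
t=2^m,\qquad N=t^m,\qquad b=30m^3,\qquad q=2^b,\qquad r=\lfloor t/(4b)\rfloor,\qquad L=r^{m-1},\\
\Lambda=(m+2)L,\qquad R=2b+1,\qquad\rho=bR,\qquad\beta=\lfloor N/(8b^{m+1})\rfloor .
\end{gathered}
\]
Let $\F$ be the field of order $q$, identified additively with $\F_2^b$. Let $\mathcal P$ be the space of polynomials over $\F$ of degree less than $2t$. Fix distinct points $e_1,\dots,e_r,f_1,\dots,f_{4t}\in\F$.

\paragraph*{The code.}
A \emph{sharing} consists of polynomials $P_{\omega,\sigma}\in\mathcal P$, for $1\le j\le m$ and strings $\omega\in[4t]^{j-1}$, $\sigma\in[r]^{m-j}$, such that
\begin{equation}\label{eq:share}
P_{\omega i,\sigma}(e_l)=P_{\omega,l\sigma}(f_i)
\end{equation}
whenever both sides are defined. Put $\Omega=[4t]^m$. The \emph{word} of a sharing is $c\in\F^\Omega$, where $c_{\omega i}=P_{\omega,\emptyset}(f_i)$. The word determines the sharing, by interpolation for $j=m,\dots,1$. Let $\mathcal C$ be the linear space of all words.

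Let $X=\Z_N^d$, with $d=b|\Omega|$ coordinates indexed by $\Omega\times[b]$. For $c\in\mathcal C$, let $\hat c\in X$ be $N/2$ times the bit vector of $c$. This is an injective group homomorphism. A \emph{wall} is a coordinate $i$ together with an offset $\theta\in\Z_N$. Its \emph{bit} at $x\in X$ is $0$ if $x_i-\theta\in\{0,\dots,N/2-1\}$, and $1$ otherwise. Adding $\hat c$ to $x$ adds the $i$th bit of $c$ to this bit.

A \emph{probe} is a vector $\gamma\in\F^{4t}$ with at most $b$ nonzero entries. We write $\langle\gamma,P\rangle=\sum_i\gamma(i)P(f_i)$. A \emph{random probe} is the sum of $b$ independent vectors, each having a uniform value at a uniform position and zeros elsewhere. A nonzero $P\in\mathcal P$ vanishes at fewer than half of the $f_i$, so
\begin{equation}\label{eq:probe}
\Pr[\langle\gamma,P\rangle=0]\le2^{-b}+1/q=2/q .
\end{equation}

\paragraph*{Types.}
The \emph{blocks} are the $L$ strings $\kappa\in[r]^m$ with $\kappa_1=1$, in any fixed order. We define a rooted tree whose nodes are called \emph{types}. Below the root, each block in turn occupies $m+2$ levels, its \emph{stages} $0,\dots,m+1$.
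\begin{itemize}
\item The root, and every stage-$(m+1)$ type outside the last block, has one child.
\item A stage-$0$ type has a child for each \emph{shift} $\zeta\in\F$.
\item For $1\le j<m$, a stage-$j$ type has a child for each probe $\gamma_j$.
\item A stage-$m$ type has a child for each choice of a probe $\gamma_m$ and of one wall on every coordinate $(\omega,i)\in\Omega\times[b]$ with $\gamma(\omega)\ne0$.
\end{itemize}
Here $\gamma(\omega)=\gamma_1(\omega_1)\cdots\gamma_j(\omega_j)$ for a string $\omega$ of length $j$, using the probes of the block. A block has at most $b^{m+1}$ walls. The walls of a type are all those chosen on the way to it. A \emph{random leaf} is reached by choosing uniform shifts, random probes and uniform offsets, each with fresh randomness.

\paragraph*{Labels.}
A \emph{label} records a value $y_0\in\F$ at stage $0$ of a block, and a polynomial $P_j\in\mathcal P$ at each stage $1\le j\le m$, subject to
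\begin{equation}\label{eq:label}
P_j(e_{\kappa_j})=y_{j-1},\qquad\text{where } y_j=\langle\gamma_j,P_j\rangle\text{ for }j\ge1 .
\end{equation}
Nothing is recorded at stage $m+1$. For a type $u$, let $\mathcal A_u$ be the vector space of these records for all stages down to and including $u$. A word $c$ defines a label $\pi_u(c)\in\mathcal A_u$, linearly in $c$. In block $\kappa$ it is given by
\[
y_0=P_{\emptyset,\kappa_{>1}}(e_1),\qquad
P_j=\sum_{\omega\in[4t]^{j-1}}\gamma(\omega)P_{\omega,\kappa_{>j}},
\]
where $\kappa_{>j}=\kappa_{j+1}\cdots\kappa_m$. By~\eqref{eq:share}, this satisfies~\eqref{eq:label}. It also satisfies
\begin{equation}\label{eq:last}
y_m=\sum_{\omega\in\Omega}\gamma(\omega)c_\omega .
\end{equation}

\paragraph*{The graph.}
The vertices of type $u$ are the elements of the abelian group
\[
Y_u=(X\times\mathcal A_u)\big/\{(\hat c,\pi_u(c)):c\in\mathcal C\}.
\]
A representative of a vertex is a \emph{lift}. For $\delta\in\Z^d$, the vertex $v+\delta$ is obtained by adding $\delta$ to the $X$-part of a lift. Truncating labels gives a surjective homomorphism from $Y_u$ to the group of the parent type, and the image of $v$ is its \emph{parent}. The parent of each vertex of the root type is an additional vertex $s$. All leaf types have the same number $M$ of vertices. For $v\in Y_u$ put $\capa(v)=M/|Y_u|$. There are two kinds of links.
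\begin{itemize}
\item A \emph{forest link} joins $v$ to its parent. It consists of $\capa(v)$ paths of length $2$.
\item A \emph{torus link} joins $v\in Y_u$ to $v+\delta$, for nonzero $\delta\in\{-1,0,1\}^d$, if this step changes the bit of no wall of $u$. This condition does not depend on the lift. The link consists of $M$ paths of length $\Lambda$.
\end{itemize}
All these paths have their own internal vertices, so $G$ is simple.

\paragraph*{The packets.}
Fix a set of representatives for $X/\{\hat c:c\in\mathcal C\}$. A packet is specified by a representative $h$ and, for each block $\kappa$, by $\xi_0\in\F$ and $\xi_1,\dots,\xi_m\in\mathcal P$ with $\xi_j(e_{\kappa_j})=0$. There are $M$ packets, all with source $s$. The \emph{home} of a packet in a leaf type is the vertex with a lift that has $X$-part $h$ and, in each block, the label
\[
y_0^*=\xi_0+\zeta,\qquad P_j^*=\xi_j+y_{j-1}^* .
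\]
A leaf type is \emph{clear} for the packet if the bit of each of its walls is constant on the $\ell_\infty$-ball of radius $\rho$ around $h$. The receivers of the packet are its homes in its clear leaf types. For every packet, a random leaf fails to be clear with probability at most
\begin{equation}\label{eq:clear}
Lb^{m+1}\cdot4\rho/N\le4\rho b^2/t\le1/4 .
\end{equation}

If a type $u$ is not at stage $0$, then all homes of a packet below $u$ have the same ancestor in $Y_u$. Each $v\in Y_u$ is this ancestor for exactly $\capa(v)$ packets. At stage $0$, the ancestor also depends on the next shift.

\subsection{Temporal Cuts of the Hard Instance}

We show that $\tau=O(\rho\Lambda)$. In the next three lemmas, $u$ is a stage-$0$ type of a block $\kappa$. A \emph{fiber} of $Y_u$ is the set of the $q$ vertices with a given parent. They differ only in the last entry $y_0$ of the label.

\begin{lemma}[Privacy]\label{lem:privacy}
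For every $S\subseteq\Omega$ with $|S|\le N/2$ and every $y\in\F$, there is a word $c\in\mathcal C$ that vanishes on $S$ and has $\pi_u(c)=(0,\dots,0,y)$.
\end{lemma}

\begin{proof}
Consider the tree of strings over $[4t]$ of length at most $m$. Mark the strings in $S$. For $1\le j\le m$, mark a string $\omega$ of length $j-1$ if some earlier block $\kappa'$ has $\kappa'_{>j}=\kappa_{>j}$ and its probes give $\gamma(\omega)\neq0$. The empty string is unmarked, and at most $(rb)^{j-1}\le(t/4)^{j-1}$ strings of length $j-1$ are marked. Hence
\[
\sum_{\omega\text{ marked}}t^{-|\omega|}\le\tfrac13+\tfrac12<1 .
\]
Call a string \emph{dead} if it is marked or has at least $t$ dead children. By induction, the marked strings at or below a dead $\omega$ contribute at least $t^{-|\omega|}$ to this sum. So the root is not dead.

Give the root the value $y$ and work downwards. Let $\omega$ have length $j-1<m$. If $\omega$ is dead, put $P_{\omega,\kappa_{>j}}=0$. Otherwise let this polynomial take the value of $\omega$ at $e_{\kappa_j}$, vanish at the other $e_l$, and vanish at $f_i$ for every dead child $\omega i$. These are fewer than $2t$ conditions. In both cases give $\omega i$ the value $P_{\omega,\kappa_{>j}}(f_i)$. Every dead string gets the value $0$. Set all other polynomials to zero.

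In~\eqref{eq:share}, both sides equal the value of $\omega i$ if $l\sigma$ is a suffix of $\kappa$, and both are zero otherwise. So we have a sharing. Its word vanishes on $S$ and has $y_0=y$ in block $\kappa$. Every polynomial that enters the label of an earlier block has a different suffix or a marked string, and hence is zero.
\end{proof}

For $A\subseteq Y_u$ write $A^{+i}=A+\{-i,\dots,i\}^d$, ignoring walls.

\begin{lemma}[Doubling]\label{lem:double}
If $A^{+1}$ contains at most half of every fiber, then $|A^{+1}|\ge2|A|$.
\end{lemma}

\begin{proof}
Work on the compact group $(\mathbb R/N\Z)^d\times\mathcal A_u$ with its uniform probability measure. Replace each lift of each vertex of $A$ by the unit cube centered at it, keeping its label. Let $\tilde A$ be the union of these cubes; it has measure $|A|/|Y_u|$. Let $f$ be the positive part of $1$ minus the $\ell_\infty$-distance to the part of $\tilde A$ with the same label. Then $f=1$ on $\tilde A$, and $f=0$ outside the cubes of $A^{+1}$. Let $\bar f$ be the average of $f$ over the last entry of the label. We have $\bar f\le1/2$ almost everywhere, so
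\[
\|f-\bar f\|_2^2\ge\frac{|A|}{4|Y_u|}.
\]

The function $f$ is invariant under every translation $(\hat c,\pi_u(c))$. So only characters that are trivial on these elements occur in its Fourier series. If such a character depends on at most $N/2$ torus coordinates, then by Lemma~\ref{lem:privacy} it is trivial on every $(0,(0,\dots,0,y))$. It therefore does not occur in $f-\bar f$. Writing $\operatorname{Var}_i$ for the variance over the $i$th torus coordinate, Parseval's identity gives
\[
\|f-\bar f\|_2^2\le\frac2N\sum_{i=1}^d\mathbb E\operatorname{Var}_if .
\]
On a circle, a function with values in $[0,1]$ has variance at most a quarter of its oscillation, and the oscillation is at most half of its total variation. Thus $\mathbb E\operatorname{Var}_if\le\frac N8\mathbb E|\partial_if|$. Since $f$ is $1$-Lipschitz for $\ell_\infty$, we have $\sum_i|\partial_if|\le1$ almost everywhere. The gradient vanishes almost everywhere outside the cubes of $A^{+1}\setminus A$. Hence
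\[
\|f-\bar f\|_2^2\le\frac{|A^{+1}|-|A|}{4|Y_u|}.\qedhere
\]
\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
Let $F:Y_u\to\mathbb R_{\ge0}$ have average at most $1$ on every fiber. There are probability distributions $\Pi(v,\cdot)$ on $\{-R,\dots,R\}^d$, for $v\in Y_u$, such that
\[
\sum_\delta F(z-\delta)\,\Pi(z-\delta,\delta)\le3\qquad\text{for all }z\in Y_u .
\]
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, it suffices to prove $\sum_{v\in A}F(v)\le3|A^{+R}|$ for all $A\subseteq Y_u$. Let $g(v)$ be the least $i<R$ with $v\in A^{+i}$, or $R$ if there is none. Let $\med(v)$ be the largest integer $i$ such that $g<i$ on at most half of the fiber of $v$. Then $\med\le R$.

A step in $\{-1,0,1\}^d$ maps fibers bijectively to fibers, so it changes both $g$ and $\med$ by at most $1$. The sets $B_i=\{\med-g\ge2i+1\}$ therefore satisfy $B_{i+1}^{+1}\subseteq B_i$. The set $B_0$ lies in $A^{+R}$ and contains at most half of each fiber. Lemma~\ref{lem:double} gives $|B_b|\le|A^{+R}|/q$.

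The vertices of $A$ with $\med=R$ lie in $B_b$. As $F\le q$, they contribute at most $|A^{+R}|$. A fiber with $\med<R$ contributes at most $q$ and has more than $q/2$ vertices in $A^{+R}$. Such fibers contribute at most $2|A^{+R}|$ in total.
\end{proof}

\begin{lemma}\label{lem:tau}
The instance has $\tau=O(\rho\Lambda)$.
\end{lemma}

\begin{proof}
Select any set of packets and one receiver for each. We first send one unit of fractional flow from $s$ to each selected receiver.

A \emph{track} is a weighted downward path of forest links that starts at $s$ or at a stage-$0$ vertex, and ends in a leaf type. We proceed in phases $i=0,\dots,b$, each with a collection of tracks along which flow is still to be sent. Let $\load_i(v)$ be the total weight of the tracks of phase $i$ that use the link into $v$. We maintain
\begin{equation}\label{eq:inv}
\load_i(v)\le2^{-i}\capa(v)\qquad\text{for all $v$ not at stage }0 .
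\end{equation}
In phase $0$, the tracks run from $s$ to the selected receivers and have weight $1$. Then~\eqref{eq:inv} holds by the remark after~\eqref{eq:clear}.

A track that uses the link into a stage-$0$ vertex also uses the link into its parent, whose capacity is $q$ times larger. So on each stage-$0$ type the function $F=2^i\load_i/\capa$ has average at most $1$ on every fiber. Take $\Pi$ from Lemma~\ref{lem:spread}, and call a stage-$0$ vertex \emph{heavy} if $F>6L$ there.

In a phase $i<b$, flow follows its track until the track ends or the next vertex $v$ is heavy. In the second case we split the flow according to $\Pi(v,\cdot)$. The part assigned to $\delta$ takes at most $R$ torus links from the parent of $v$ to the parent of $v+\delta$, and descends to $v+\delta$. The remainder of its track, translated by $\delta$, becomes a track of phase $i+1$. Phase $i$ sends at most $(6L+3)2^{-i}\capa(v)$ through the link into any vertex $v$.

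To check~\eqref{eq:inv} for phase $i+1$, fix $v$ not at stage $0$ and a stage-$0$ ancestor $z$ of $v$. The new tracks that start at $z$ and enter $v$ have weight at most
\[
\sum_{\delta:\ z-\delta\text{ heavy}}\Pi(z-\delta,\delta)\load_i(v-\delta)
\le\frac3{6L}\,2^{-i}\capa(v).
\]
There are at most $L$ choices of $z$, which proves~\eqref{eq:inv}. In phase $b$ every load is at most $\capa(v)$, since $F\le q=2^b$. We then follow all tracks to their ends.

Each part of the flow has been displaced by at most $bR=\rho$ in every coordinate. It reaches its receiver through at most $\rho$ further torus links. All the torus links we used exist, because the leaf type is clear for the packet. Spread the flow on each link evenly over its paths. The resulting walks in $G$ have length at most $\ell=2(\Lambda+1)+2\rho\Lambda$, and each edge carries at most $C=\max\{12L+7,2\rho\}$.

Now let $a$ be a temporal cut for $T=\ell+C$. Select the separated packets, each with a receiver at which $a=T+1$. Along each walk, the terms $[\,|a(v)-a(v')|-1]_+$ sum to at least $T+1-\ell>C$. Summing over the flow shows that the capacity of $a$ is at least the number of separated packets. Hence $\tau\le\ell+C$.
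\end{proof}

\subsection{Routing Lower Bound}

We first describe the labels with which a packet could pass a block quickly. Fix a block $\kappa$ and points $x,h\in X$. Given the probes and walls of the block, put
\[
\varphi(x')=\sum_{\omega\in\Omega:\ \gamma(\omega)\ne0}\gamma(\omega)\operatorname{bits}_\omega(x'),
\qquad
W=\{\varphi(x')+\varphi(h):\|x'-x\|_\infty\le\beta\}.
\]
Here $\operatorname{bits}_\omega(x')\in\F$ consists of the bits at $x'$ of the block's $b$ walls on the coordinates $(\omega,i)$. Let $\varepsilon=N^{-9}$. Define lists $\mathcal L_j$, depending on $\gamma_1,\dots,\gamma_j$, by
\[
\begin{aligned}
\mathcal L_m&=\{y\in\F:\Pr\nolimits_{\text{offsets}}[y\in W]\ge\varepsilon\},\\
\mathcal Q_j&=\{Q\in\mathcal P:\Pr\nolimits_{\gamma_j}[\langle\gamma_j,Q\rangle\in\mathcal L_j]\ge\varepsilon\},
\qquad
\mathcal L_{j-1}=\{Q(e_{\kappa_j}):Q\in\mathcal Q_j\},
\end{aligned}
\]
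for $j=m,\dots,1$. None of these sets depends on the shift.

\begin{lemma}\label{lem:list}
We have $|\mathcal L_0|\le\varepsilon q$.
\end{lemma}

\begin{proof}
The bit of a wall varies on the ball of radius $\beta$ around $x$ with probability at most $4\beta/N$, independently for different walls. Hence $\mathbb E|W|\le(1+4\beta/N)^{b^{m+1}}\le2$, and $|\mathcal L_m|\le2/\varepsilon$.

Suppose that always $|\mathcal L_j|\le\ell$, where $\ell=(2/\varepsilon)^{m-j+1}$, and that $\mathcal Q_j$ contains $\ell'=2\ell/\varepsilon$ distinct polynomials. The number of them with $\langle\gamma_j,Q\rangle\in\mathcal L_j$ is at most $\ell$ plus the number of pairs on which $\gamma_j$ takes equal values. Taking expectations and using~\eqref{eq:probe}, we get $2\ell\le\ell+\ell'^2/q$. This is false, because $\ell'^2\le N^{20(m+1)}<N^{30m}=q$. So $|\mathcal L_{j-1}|\le\ell'$. By induction, $|\mathcal L_0|\le N^{10(m+1)}\le\varepsilon q$.
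\end{proof}

\begin{lemma}\label{lem:slow}
The instance has $\Uncoded\ge\Lambda\beta L/2$.
\end{lemma}

\begin{proof}
Consider a correct routing scheme. Since $\Lambda\beta L\le N^3$, we may assume that it has at most $N^3$ rounds. An \emph{entry} of a packet into a type is a vertex of that type that receives the packet through the link from its parent. The links into a type consist of $M$ paths in total, and there are $M$ packets. So a uniformly random packet has at most $N^3$ entries into any fixed type in expectation.

\emph{Exceptional blocks.}
Choose a uniform packet, with representative $h$, and independently a random leaf. Fix a block, and let $u_0,\dots,u_{m+1}$ be its types on the way to the leaf. For each entry $v_0$ into $u_0$ fix a lift, independently of all later choices. Let $x$ be its $X$-part and $y_0$ the last entry of its label. Form $W$, $\mathcal L_j$ and $\mathcal Q_j$ for $x$ and $h$.

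For $1\le j\le m$, an entry $v_j$ into $u_j$ has at most one lift within distance $\beta$ of $x$, since distinct lifts differ by $N/2$ in some coordinate. If this lift exists, let $P_j$ be its last polynomial and put $Q_j=P_j+P_j^*$. Call the block \emph{exceptional} if one of the following holds for some entries:
\begin{enumerate}
\item[(a)] $y_0+y_0^*\in\mathcal L_0$;
\item[(b)] $Q_j\notin\mathcal Q_j$ but $\langle\gamma_j,Q_j\rangle\in\mathcal L_j$, for some $1\le j\le m$;
\item[(c)] $\langle\gamma_m,Q_m\rangle\in W\setminus\mathcal L_m$.
\end{enumerate}
The entries into $u_0$ are determined before the shift, and the shift makes $y_0^*$ uniform. By Lemma~\ref{lem:list}, (a) has probability at most $\varepsilon$ for each $v_0$. The entries into $u_j$ and the polynomials $Q_j$ are determined before $\gamma_j$ and the offsets. So (b) and (c) each have probability at most $\varepsilon$ for each pair $(v_0,v_j)$. By Markov's inequality, one of $u_0,\dots,u_m$ has more than $N^4$ entries with probability at most $(m+1)/N$. Hence the block is exceptional with probability at most
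\[
(m+1)/N+(m+2)N^8\varepsilon\le1/4 .
\]
By Markov's inequality and~\eqref{eq:clear}, some packet has a clear leaf for which at least $L/2$ blocks are not exceptional. Fix this packet and leaf.

\emph{Other blocks are slow.}
Trace first receptions of the packet backwards from its home in the leaf. This gives a simple path from $s$ whose length is at most the number of rounds. In a block that is not exceptional, let $v_j$ be the vertex at which the path descends into $u_j$ for the last time. The vertices $v_0,\dots,v_{m+1}$ occur in this order, and after $v_j$ the path visits only $u_j$ and types below it.

Suppose that the path uses at most $\beta$ torus links between $v_0$ and $v_{m+1}$. Lift it, starting from the chosen lift of $v_0$. A torus link changes only the $X$-part, and a forest link only extends or truncates the label. So the lifted $v_j$ all lie within distance $\beta$ of $x$, and the label of each extends that of the previous one. By~\eqref{eq:label},
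\[
Q_1(e_{\kappa_1})=y_0+y_0^*,\qquad
Q_{j+1}(e_{\kappa_{j+1}})=\langle\gamma_j,Q_j\rangle\quad(1\le j<m).
\]
Since (a) fails, $Q_1\notin\mathcal Q_1$. Since (b) fails, $\langle\gamma_1,Q_1\rangle\notin\mathcal L_1$, and so $Q_2\notin\mathcal Q_2$. Continuing in this way gives $\langle\gamma_m,Q_m\rangle\notin\mathcal L_m$. Since (c) fails, $\langle\gamma_m,Q_m\rangle\notin W$.

On the other hand, take any vertex whose type is $u_{m+1}$ or lies below it. For a lift with $X$-part $x'$, consider $y_m+\varphi(x')$, where $y_m$ refers to our block. By~\eqref{eq:last}, changing the lift adds the same element to both terms. As $\F$ has characteristic $2$, the sum depends only on the vertex. Forest links between these types preserve it, and so do their torus links, which cross no wall of the block. Its values at $v_{m+1}$ and at the home are therefore equal. With $x'$ the $X$-part of the lifted $v_{m+1}$, this gives
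\[
\langle\gamma_m,Q_m\rangle=y_m+y_m^*=\varphi(x')+\varphi(h)\in W,
\]
a contradiction.

The segments from $v_0$ to $v_{m+1}$ are disjoint for different blocks. So the path contains at least $\beta L/2$ torus links, each of length $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Both $L$ and $\beta$ are $N/2^{O(m\log m)}$, and $\rho=O(m^6)$. Lemmas~\ref{lem:tau} and~\ref{lem:slow} give
\[
\Uncoded/\tau=\Omega(\beta L/\rho)=N^2/2^{O(m\log m)} .
\]
It remains to compare $N$ with $\log n$. We have $d=b4^mN$ and $\log_2N=m^2$, so
\[
\log_2M\le dm^2+L(b+2tbm)\le N2^{O(m)} .
\]
There are at most $(\Lambda+1)\bigl(q(4tq)^{bm}N^{b^{m+1}}\bigr)^L$ types. Since $Lb^{m+1}\le b^2N$, the logarithm of this number is also at most $N2^{O(m)}$. Each type has at most $M$ vertices. Each of them has one link to its parent and at most $3^d$ torus links, and a link has at most $M\Lambda$ internal vertices. In the other direction, $n\ge|X|/|\mathcal C|\ge(N/2)^d\ge2^N$. Thus $N\le\log_2n\le N2^{O(m)}$ and $m=\Theta(\sqrt{\log\log n})$, which proves the theorem.
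\end{proof}

\end{document}
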